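# Resolution and Evaluation Cost for Continuum Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuum attention is a nonlinear integral operator whose discretization on $N$ points is normally evaluated in order $N^2$ operations. We ask whether this cost is necessary when the grid is fine enough to approximate the operator. It is not, and the true cost depends on depth. Consider transformer neural operators with $L$ layers and query–key norm $\beta$, acting on $s$-Hölder functions of $d$ variables, $s\le1$. We show that their worst-case discretization error has order $\min\{1,\beta^LN^{-s/d}\}$. We evaluate them to inverse polynomial accuracy in time $\min\{N^2,\,N+\beta^{(2L-1)d/s}\}$, up to a polynomial in the width and an arbitrarily small power of $N$, and we prove this optimal under the strong exponential time hypothesis. Thus the exponent of $N$ in the cost of a resolved network is exactly $2-1/L$. For one layer we obtain an $O(N\log N)$ scheme whose worst-case error is within a logarithm of that of dense attention. Smoother inputs are resolved on coarser grids. A second algorithm, based on convexity, shows that for time series a resolved attention layer takes almost linear time at every smoothness.

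## 1 Introduction

The attention mechanism of Vaswani et al. (2017) compares all pairs of $N$ tokens. Calvello, Kovachki, Levine and Stuart (2025) showed that, when the tokens are samples of a function, this mechanism is a quadrature rule for an operator between function spaces. For bounded vector-valued functions $q,k,v$ on a domain $D$, write

$$
\mathsf{att}(q,k,v)(x)=\frac{\int_D e^{\langle q(x),k(y)\rangle}v(y)\,dy}{\int_D e^{\langle q(x),k(y)\rangle}\,dy}.\tag{1}
$$

Their self-attention operator is $\mathsf A(u)=\mathsf{att}(Qu,Ku,Vu)$, and their transformer neural operator alternates $\mathsf A$ with pointwise maps. This architecture has the smallest error in their low resolution Darcy experiment. At higher resolution its quadratic cost leads them to patched architectures, which define different operators and can introduce discontinuities.

For arbitrary tokens, quadratic cost is believed to be unavoidable. The operator viewpoint, however, adds a requirement: the sums should be close to the integrals. This ties $N$ to the size of the weights and suggests the following question.

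> *If the grid is fine enough to resolve a transformer neural operator, must its evaluation still take quadratic time?*

We show that $L$ resolved layers cost essentially $N^{2-1/L}$. In particular, for one layer acting on Hölder functions, almost linear evaluation ceases to be possible at the same scale of weights at which the discretization ceases to converge.

### 1.1 Literature Review

**Discretization of Attention** Calvello et al. (2025) prove convergence of Monte Carlo attention, uniformly on compact sets of inputs, and ask for rates. Bohbot et al. (2025) give rates for independent sub-Gaussian tokens, and Castin et al. (2024) study Lipschitz constants. Our upper bound on the discretization error is a standard stability estimate. We also need the matching lower bound, in order to deduce a restriction on the weights from convergence.

**Complexity of Attention** Duman Keles et al. (2023) proved quadratic hardness under the strong exponential time hypothesis (SETH). For head dimension $O(\log N)$, Alman and Song (2023) obtain almost linear time for entries of size $o(\sqrt{\log N})$, and hardness for entries of order $\sqrt{\log N}$. Haverbeck et al. (2026) study hardness at coarse accuracy. For polynomially large entries, Gupta et al. (2025) and Huang and Chen (2026) give subquadratic algorithms in fixed head dimension. Their exponents approach two as the dimension grows, and Gupta et al. show that this is necessary under SETH. Related work concerns coresets (Schröder and Mackey, 2026), approximate rank (Sui et al., 2026) and reductions to vector search (Zharkov et al., 2026). To our knowledge, none of these results gives subquadratic time in our setting, where the scores are polynomially large and the head dimension is unbounded.

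**Multiscale and Geometric Algorithms** Our first algorithm adapts the butterfly method for oscillatory integrals (Michielssen and Boag, 1996; Candès et al., 2009). We split the score in the manner of Smolyak (1963), and treat the remainder by the polynomial method used by Alman and Song. Hierarchical and butterfly-like matrices have previously served as substitutes for attention (Zhu and Soricut, 2021; Yaras et al., 2025). Our second algorithm uses the Gumbel reduction from sampling to maximization (see Mussmann and Ermon, 2016), the convex hull bridges of Overmars and van Leeuwen (1981), and a counting principle from convex approximation (Dudley, 1974; Rote, 1992).

**This Work** We determine the cost of attention when both queries and keys are samples of regular functions, and follow this cost through the layers of a network. Comparison with the resolution that the network requires gives the exponent $2-1/L$.

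### 1.2 Contributions and Outline

Our contributions are as follows.

1. The sharp discretization error of transformer neural operators, jointly in resolution and weights (Theorem 3).
2. An $O(N\log N)$ discretization of continuum attention, with the same weights and no patches (Theorem 6 and Corollary 7).
3. An algorithm for smoothness $1<s\le2$, with the optimal exponent for time series (Theorem 8).
4. The optimal exponent of the evaluation cost at every depth and every polynomial size of weights, for $s\le1$ (Theorem 9), and its consequence for resolved networks (Corollary 10).

The lower bounds on running time assume SETH. All other results are unconditional. Section 2 addresses contribution 1, Section 3 contributions 2 and 3, and Section 4 contribution 4. We conclude in Section 5. The longer proofs are in the appendices.

### 1.3 Notation

Let $D=[0,1]^d$. For $n\ge4$ a power of two and $N=n^d$, the grid $D_N$ consists of the centres of the $N$ dyadic cubes of side $1/n$. We call its points nodes. A superscript $N$, as in $\mathsf{att}^N$ or $\mathsf A^N$, means that integrals are replaced by sums over nodes. We write $|\cdot|$ for the Euclidean norm, the operator norm and the length of an interval.

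For $0<s\le1$, let
$$[u]_s=\sup_{x\ne y}\frac{|u(x)-u(y)|}{|x-y|_\infty^s},\qquad \|u\|_s=\max\{\|u\|_\infty,[u]_s\},$$
where the supremum is over the set on which $u$ is defined. For $s=r+\sigma$, with $r$ a positive integer and $0<\sigma\le1$, the norm $\|u\|_s$ is the largest of the supremum norms of the derivatives of order at most $r$ and the seminorms $[\cdot]_\sigma$ of those of order $r$. Its unit ball is $\mathcal B^s$.

An arithmetic operation, comparison, exponential or logarithm counts as one operation. Constants, including those in $O(\cdot)$, may depend on $d,s,L,\Lambda$ and the exponents $A,b,\eta$ introduced below. They never depend on $N$, the width $m$, the norm $\beta$ or the accuracy $\epsilon$.

## 2 Discretization Error

We define the networks in Subsection 2.1 and find the resolution they require in Subsection 2.2.

### 2.1 Set-Up

Fix a depth $L\ge1$ and a constant $\Lambda\ge2$. Let $m\ge4$ and $\beta\ge1$.

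**Definition 1.** The class $\mathcal T_L(m,\beta)$ consists of the operators $\mathsf G(u)=v^{(L)}$ given by

$$
v^{(0)}(x)=F_0\bigl(u(x),x\bigr),\qquad
v^{(l)}(x)=F_l\Bigl(v^{(l-1)}(x),\ \mathsf A\bigl(v^{(l-1)};Q_l,K_l,V_l\bigr)(x)\Bigr).
$$

The functions $u$ and $v^{(l)}$, and the queries, keys and values, have at most $m$ channels. The weights satisfy $|Q_l|\le\beta$, $|K_l|\le1$ and $|V_l|\le\Lambda$. Each $F_l$ is $\Lambda$-Lipschitz, satisfies $|F_l(0)|\le\Lambda$, and can be evaluated in $O(m^2)$ operations.

Only $K_l^\top Q_l$ enters the scores, so the normalization of $K_l$ is no restriction. The maps $F_l$ cover the lifting, skip connections, feed-forward blocks and projection of Calvello et al. (2025), as well as layer normalization with a fixed positive regularization parameter. A fixed number of heads would change only the constants.

**Definition 2.** The worst-case discretization error is

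$$
\mathcal E_L^s=\sup_{\mathsf G\in\mathcal T_L(m,\beta)}\ \sup_{u\in\mathcal B^s}\ \max_{x\in D_N}\bigl|\mathsf G(u)(x)-\mathsf G^N(u)(x)\bigr|.
$$

We define $\mathcal E_{\mathsf A}^s$ in the same way for the operators $\mathsf A$ with $|Q|\le\beta$ and $|K|,|V|\le1$. When $m$ and $\beta$ vary with $N$, we call either class *resolved* if its error tends to zero as $N\to\infty$.

### 2.2 The Resolution Threshold

**Theorem 3.** *For $0<s\le1$,*
$$c\min\{1,\beta^Ln^{-s}\}\le\mathcal E_L^s\le C\min\{1,\beta^Ln^{-s}\}.$$

Thus the networks are resolved exactly when $\beta^{Ld/s}=o(N)$. For other classes we need only the following necessary conditions.

**Proposition 4.**

*(a) If $s>1$ and $\mathcal E_L^s\to0$, then $\beta^L=O(n\log n)$.*

*(b) If $s>0$ and $\mathcal E_{\mathsf A}^s\to0$, then $\beta=O(n^{\min\{s,2\}})$.*

Both results are proved in Appendix A. The two parts of Proposition 4 differ because the pointwise maps of a network can create kinks, whereas the queries and keys of $\mathsf A(u)$ are as smooth as $u$.

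## 3 Fast Continuum Attention

This section concerns a single evaluation of (1). Subsection 3.1 treats $s\le1$ and Subsection 3.2 treats $1<s\le2$.

### 3.1 Hölder Inputs

Suppose that $q$ and $k$ are $s$-Hölder and the product of their norms is $\beta$. Rounding them separately, so that the scores change by $O(1)$, leaves $\beta^{d/s}$ queries and as many keys. The cost is then $\beta^{2d/s}$, which is $N^2$ at the resolution threshold. However, fine details of $q$ interact appreciably only with coarse features of $k$, and conversely. Using this halves the exponent.

Let $\mathcal D_j$ be the set of dyadic cubes of side $2^{-j}$ that contain a node, with boundaries assigned so that the partitions are nested. Choose one node in each cube. Let $q_j(x)$ and $k_j(x)$ be the values of $q$ and $k$ at the chosen node of the cube of $\mathcal D_j$ containing $x$. In particular, $q_0$ and $k_0$ are constant.

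**Definition 5.** For $J\ge0$, put $\Delta_j=q_{j+1}-q_j$ for $j<J$, and $\Delta_J=q-q_J$. *Butterfly attention* $\mathsf B_J(q,k,v)$ is $\mathsf{att}^N(q,k,v)$ with the score $\langle q(x),k(y)\rangle$ replaced by

$$
S_J(x,y)=\langle q_0,k(y)\rangle+\sum_{j=0}^{J}\bigl\langle\Delta_j(x),k_{J-j}(y)\bigr\rangle.\tag{2}
$$

**Theorem 6.** *Let $0<s\le1$, let $q,k,v$ have at most $m$ channels, and put*
$$\rho=(J+1)\,2^{-Js}\,[q]_s[k]_s.$$

*(a) One can compute $\mathsf B_J(q,k,v)$ in $O\bigl(m(J+1)(N+2^{Jd})\bigr)$ operations. At every node it differs from $\mathsf{att}^N(q,k,v)$ by at most $\rho\|v\|_\infty$.*

*(b) If $\rho\le1/4$ and $p\ge2$ is an integer, one can compute $\mathsf{att}^N(q,k,v)$ with error at most $4\rho^p\|v\|_\infty$, at $(1+(J+1)m)^{p-1}$ times the cost in (a).*

*Both statements hold for any $N$ nodes in $D$ with any positive quadrature weights.*

The proof is in Appendix B.1. Matching $J$ to the grid gives a scheme with no tuning parameter.

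**Corollary 7.** *Let $0<s\le1$, $u\in\mathcal B^s$, $|Q|\le\beta$, $|K|,|V|\le1$ and $J=\log_2n$. Once $Qu$, $Ku$ and $Vu$ are formed, butterfly attention takes $O(mN\log N)$ operations, and*
$$\max_{D_N}\bigl|\mathsf A(u)-\mathsf B_J(Qu,Ku,Vu)\bigr|\le C\beta n^{-s}\log n.$$

**Proof.** Combine Theorem 6(a) with Theorem 3 for $L=1$. ∎

### 3.2 Smoother Inputs

For $s>1$, Proposition 4(b) permits $\beta$ as large as $n^{\min\{s,2\}}$. Theorem 6 uses only Lipschitz continuity and gives cost $\beta^d$, which is again $N^2$ when $\beta=n^2$. The next result uses the additional smoothness through the convexity of maxima.

**Theorem 8.** *Let $1<s\le2$ and $A,\eta>0$. Suppose that $\|q\|_s\le\beta$, $\|k\|_s\le1$, $\|v\|_\infty\le1$, $0<\epsilon<1$ and $\beta/\epsilon\le N^A$. There is a randomized algorithm that reads only nodal values and, with probability at least $1-C/N$, computes $\mathsf{att}^N(q,k,v)$ with error at most $\epsilon$ at every node. It uses*
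$$O\Bigl(m\,\epsilon^{-2}\,n^{2d-2+\eta}\bigl(n+(\beta/\epsilon)^{1/s}\bigr)\Bigr)$$
*operations.*

The proof is in Appendix B.2. For $d=1$ and fixed $\epsilon$, the cost is essentially $N+\beta^{1/s}$. Theorem 9(b) shows that the smaller of this and $N^2$ is optimal.

## 4 Evaluation Cost of Transformer Neural Operators

We now state the main theorem and combine it with Section 2. Recall that SETH asserts that, for every $\eta>0$, there is a $k$ for which no randomized algorithm solves $k$-SAT on $\nu$ variables in time $O(2^{(1-\eta)\nu})$.

**Theorem 9.** *Let $0<s\le1$, $b>0$ and $\beta=N^b$. Define*
$$\omega=\min\Bigl\{2,\ \max\Bigl\{1,\ \frac{(2L-1)\,b\,d}{s}\Bigr\}\Bigr\}.$$
*Consider the problem of computing $\mathsf G^N(u)$ at all nodes, given $\mathsf G\in\mathcal T_L(m,\beta)$ and the nodal values of $u\in\mathcal B^s$.*

*(a) For all $A,\eta>0$, a deterministic algorithm achieves error $N^{-A}$ in $O(m^CN^{\omega+\eta})$ operations.*

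*(b) Under SETH, there are no $C,\eta>0$ for which a bounded-error randomized algorithm achieves error $2^{-11}$ in time $O(m^CN^{\omega-\eta})$. With $L=1$, this also holds for the operator $\mathsf A$ alone, for all $0<s\le2$.*

Part (a) is proved in Appendix B.3 and part (b) in Appendix C. Theorems 3 and 9 give the following regimes.

| Range of $bd/s$ | Resolved | Optimal exponent $\omega$ |
|---|---|---|
| $\bigl(0,\frac1{2L-1}\bigr)$ | yes | $1$ |
| $\bigl[\frac1{2L-1},\frac1L\bigr)$ | yes | rises linearly from $1$ to $2-\frac1L$ |
| $\bigl[\frac1L,\frac2{2L-1}\bigr)$ | no | rises linearly from $2-\frac1L$ to $2$ |
| $\bigl[\frac2{2L-1},\infty\bigr)$ | no | $2$ |

**Corollary 10.** *Let $s,A,\eta>0$.*

*(a) If $\mathcal T_L(m,\beta)$ is resolved on $\mathcal B^s$, its discretized networks can be evaluated to error $N^{-A}$ in $O(m^CN^{2-1/L+\eta})$ operations. For $s\le1$, under SETH, the exponent $2-1/L$ cannot be lowered.*

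*(b) If the operators $\mathsf A$ are resolved on $\mathcal B^s$, a randomized algorithm evaluates $\mathsf A^N$ to any fixed accuracy in $O(m^2N^{2-1/d+\eta})$ operations. For time series this is almost linear.*

**Proof.** (a) For $s\le1$, Theorem 3 gives $\beta\le N^{s/(Ld)}$ for large $N$, and Theorem 9(a) applies. For $s>1$, Proposition 4(a) gives $\beta\le N^b$ for every $b>1/(Ld)$ and large $N$. We then use Theorem 9(a) with $s=1$; the bound $[u]_1\le d$ affects only constants. For optimality, $\beta=N^b$ is resolved whenever $b<s/(Ld)$, and $\omega\to2-1/L$ as $b\uparrow s/(Ld)$.

(b) Apply Proposition 4(b). For $s\le1$, use Theorem 6(a) with $2^J$ of order $n(\log n)^{2/s}$. For $s>1$, use Theorem 8 with smoothness $\min\{s,2\}$, rescaling $q$ and $k$ by constants if necessary. ∎

**Remark 11 (Origin of the exponent).** Each layer can amplify a detail of the input by $\beta$. A detail of length $h$ and height $h^s$ therefore affects the output when $\beta^Lh^s\ge1$. Expensive computation arises when two details interact, one in a query and one in a key. Both can be amplified $L-1$ times, but they share the factor $\beta$ of the last layer. They interact when $\beta^{2L-1}h^{2s}\ge1$. So $\beta^{Ld/s}$ details must be sampled, while only $\beta^{(2L-1)d/s}$ pairs must be compared.

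**Remark 12 (Piecewise constant inputs).** Theorem 9(a) holds with $s=1$ for a bounded input taking two values, such as a two-phase Darcy coefficient, whatever the interface. Relabel the nodes of one phase by $x/3$ and those of the other by $x/3+(2/3,\dots,2/3)$. Then $v^{(0)}$ is Lipschitz in the new labels, which are $1/(3n)$-separated. The proof in Appendix B.3 applies, since Theorem 6 allows arbitrary nodes.

## 5 Conclusions

The requirement that a transformer approximate its continuum limit restricts the cost of evaluating it. On Hölder balls the optimal exponent is $2-1/L$ under SETH, and one layer admits an $O(N\log N)$ scheme. These statements concern worst cases over classes of networks and inputs. Several questions remain.

1. For $d\ge2$ and $s>1$, we do not know whether the exponent $2-1/d$ in Corollary 10(b) can be lowered to one.
2. Our hard instances use polylogarithmically many input channels and measure error in the maximum norm. The exponents may be smaller for scalar inputs or for constant mean square error.
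3. The power of $m$ in Theorem 9(a) grows as $\eta\to0$. Butterfly attention has cost linear in $m$ and is the natural candidate for implementation. We have not tested it numerically.

## Appendix A. Proofs of Discretization Theorems

### A.1 Stability

**Lemma 13.** *Let $\mu$ be a probability measure and $g$ a bounded vector-valued function. For bounded real $S$, let $\mathbb E_S$ denote expectation under the probability measure proportional to $e^S\mu$. Then*
$$|\mathbb E_Sg-\mathbb E_{S'}g|\le\|S-S'\|_\infty\|g\|_\infty.$$

**Proof.** The derivative of $\theta\mapsto\mathbb E_{S+\theta(S'-S)}\,g$ is the covariance of $S'-S$ and $g$. Apply the Cauchy–Schwarz inequality and integrate over $[0,1]$. ∎

If $\|v\|_\infty,\|v'\|_\infty\le R$, the lemma gives

$$
\begin{aligned}
|\mathsf A(v)(x)-\mathsf A(v)(x')|&\le|V|\,\beta R^2\,|v(x)-v(x')|,\\
\|\mathsf A(v)-\mathsf A(v')\|_\infty&\le|V|\,(1+2\beta R^2)\,\|v-v'\|_\infty,
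\end{aligned}
$$

and the same bounds hold for $\mathsf A^N$. Hence each layer is $C\beta$-Lipschitz in the supremum norm on bounded sets. Attention averages its values, so for $u\in\mathcal B^s$ with $s\le1$, induction gives

$$\|v^{(l)}\|_\infty\le C,\qquad [v^{(l)}]_s\le C\beta^l,\tag{3}$$

both in the continuum and on the grid.

### A.2 Proof of Theorem 3

The discrete layers coincide with the continuum layers applied to the piecewise constant interpolant of $v^{(0)}$. This interpolant is within $Cn^{-s}$ of $v^{(0)}$. The Lipschitz bound for the layers and the first bound in (3) give the upper estimate.

For the lower estimate, put $t(x)=2x_1-1$. If $\psi:D\to[0,1]$ is invariant under $x_1\mapsto1-x_1$ and $0\le\theta\le1$, then

$$
\frac{\int te^{\theta t\psi}}{\int e^{\theta t\psi}}
=\frac{\int t\sinh(\theta t\psi)}{\int\cosh(\theta t\psi)}
\ge\frac\theta2\int t^2\psi.\tag{4}
$$

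For $\psi=1$ the left side increases with $\theta$, since its derivative is a variance. Therefore

$$\frac{\int te^{\theta t}}{\int e^{\theta t}}\ge\frac16\min\{1,\theta\}\qquad\text{for all }\theta\ge0.\tag{5}$$

Now take $\psi(x)=\cos^2(\pi nx_1)$. It vanishes on $D_N$, and $\int t^2\psi=1/6+(\pi n)^{-2}$. Let
$$a=\min\{n^{-s},\beta^{-1}\},\qquad u=c_0\,(1,\ t,\ at\psi).$$
Since $\|t\psi\|_s\le Cn^s$, we have $u\in\mathcal B^s$ for a small constant $c_0\le1$. This is true for every $s>0$.

The lifting appends a channel $z=0$. The first layer adds $\mathsf{att}(\beta u_1,u_3,u_2)$ to $z$, and each later layer adds $\mathsf{att}(\beta z,u_2,u_2)$. The output is $z$.

On the grid, $u_3=0$ and $t$ has mean zero, so $z$ remains zero. In the continuum, $z$ is a constant $z_l$ after layer $l$. By (4), $z_1\ge c\beta a$. By (5), $z_{l+1}\ge c\min\{1,\beta z_l\}$. Hence $z_L\ge c\min\{1,\beta^Ln^{-s}\}$. ∎

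### A.3 Proof of Proposition 4

(a) Suppose that $\beta^L/(n\log n)\to\infty$ along a subsequence. Let the lifting produce $(1,t/2,w)$, where
$$w(x)=\max\Bigl\{0,\ \frac1{2n}-\Bigl|x_1-\frac34\Bigr|\Bigr\}.$$
Each of the first $L-1$ layers adds $\mathsf{att}(\beta w,t/2,t/2)$ to $w$. The last layer returns $\mathsf{att}(\beta,w,t/2)$.

Zeros of $w$ are preserved, and $w$ vanishes on $D_N$, so the discrete output is zero. In the continuum, (5) shows that the final scores are at least $c\min\{\beta,\beta^L/n\}\ge2\log n$ on the slab $|x_1-3/4|\le1/(4n)$, for large $n$. They vanish outside the slab of twice this width. The attention measure thus concentrates near $x_1=3/4$, and the output tends to $1/4$. This contradicts $\mathcal E_L^s\to0$.

(b) The first layer in Appendix A.2 gives $\mathcal E_{\mathsf A}^s\ge c\min\{1,\beta n^{-s}\}$ for every $s>0$. It remains to exclude $\beta/n^2\to\infty$ along a subsequence. Put $y_-=1/4$, $y_+=3/4+1/(2n)$ and
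$$u=c_0\bigl(1,\ t,\ -(x_1-y_-)^2(x_1-y_+)^2\bigr)\in\mathcal B^s.$$
Consider $\mathsf{att}(\beta u_1,u_3,u_2)$. In the continuum, the attention measure is symmetric about $(y_-+y_+)/2$, apart from a mass tending to zero. The output therefore tends to zero.

On the grid, $y_+$ is a nodal coordinate, while $y_-$ lies halfway between two such coordinates. Relative to the weight of $y_+$, the other coordinates have total weight at most $4\sum_{j\ge1}e^{-c\beta j^2/n^2}\to0$. The discrete output tends to $c_0/2$, a contradiction. ∎

## Appendix B. Proofs of Fast Evaluation Theorems

### B.1 Proof of Theorem 6

(a) Since $q=q_0+\sum_{j=0}^J\Delta_j$,

$$
E(x,y):=\langle q(x),k(y)\rangle-S_J(x,y)=\sum_{j=0}^J\bigl\langle\Delta_j(x),\,k(y)-k_{J-j}(y)\bigr\rangle.\tag{6}
$$

We have $|\Delta_j|\le[q]_s2^{-js}$ and $|k-k_{J-j}|\le[k]_s2^{-(J-j)s}$. Thus $|E|\le\rho$, and Lemma 13 gives the error bound.

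It remains to apply the matrix $e^{S_J(x,y)}$ to a scalar function $g$, into which we absorb the quadrature weights. For $X\in\mathcal D_j$ and $Y\in\mathcal D_{J-j}$, define

$$
T_j(X,Y)=\sum_{y\in Y}g(y)\exp\Bigl(\langle q_0,k(y)\rangle+\sum_{i<j}\langle\Delta_i(X),k_{J-i}(y)\rangle\Bigr).
$$

This is well defined because $\Delta_i$ is constant on $X$ for $i<j$. One pass over the nodes gives $T_0$. For $j<J$, let $X\in\mathcal D_{j+1}$ have parent $X'$ and let $Y\in\mathcal D_{J-j-1}$. Since $k_{J-j}$ is constant on each child $Y'$ of $Y$,

$$
T_{j+1}(X,Y)=\sum_{Y'}e^{\langle\Delta_j(X),\,k_{J-j}(Y')\rangle}\,T_j(X',Y').
$$

Finally, for $x\in X\in\mathcal D_J$,
$$\sum_ye^{S_J(x,y)}g(y)=e^{\langle\Delta_J(x),k_0\rangle}\,T_J(X,D).$$

Each level has at most $2^{jd}2^{(J-j)d}=2^{Jd}$ entries, and each recurrence has at most $2^d$ terms. The exponential factors cost $O(m)$ each and do not depend on $g$. We apply the procedure to the constant function and to the channels of $v$. Sorting the nodes into cubes costs $O(N(J+1))$. This proves (a).

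(b) Use the kernel
$$\widetilde W(x,y)=e^{S_J(x,y)}\sum_{r<p}\frac{E(x,y)^r}{r!}.$$
Its ratio to $e^{\langle q(x),k(y)\rangle}$ differs from one by at most $e^{2\rho}\rho^p\le2\rho^p\le1/2$. So $\widetilde W$ is positive, and its logarithm is within $4\rho^p$ of the true score. Lemma 13 gives the error bound.

By (6), $E(x,y)=\langle\phi(x),\psi(y)\rangle$ for explicit vectors of length $(J+1)m$. Expanding the powers writes the Taylor polynomial as a sum of at most $(1+(J+1)m)^{p-1}$ products $\phi_\nu(x)\psi_\nu(y)$. For each product, apply the procedure of (a) to $\psi_\nu g$ and multiply the result by $\phi_\nu$. ∎

**Remark 14 (Finite precision).** The numerator and denominator above are computed as sums of products. Since $\sum_i|\phi_i\psi_i|\le\rho$, the absolute values of the expanded terms of $\widetilde W$ sum to at most $e^{2\rho}e^{\langle q(x),k(y)\rangle}$. Cancellation therefore amplifies rounding errors by only a constant, relative to the denominator. For polynomially bounded data, floating point numbers with $O(\log N)$ bits of mantissa and exponent give any fixed inverse polynomial accuracy. When the maps $F_l$ are built from matrices, standard activations and normalizations, the two parts of Theorem 9 thus hold in the same finite precision model.

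### B.2 Proof of Theorem 8

We first solve a maximization problem in one dimension. A *$\delta$-maximizer* of a function is a point where its value is within $\delta$ of the maximum.

**Lemma 15.** *Let $d=1$, $1<s\le2$, $\|q\|_s\le\beta$ and $\|k\|_s\le1$. Let $g$ be any real function on the nodes, and put*
$$F(x,y)=\langle q(x),k(y)\rangle+g(y).$$
*Suppose that $0<\delta_*\le1$ and that $\beta$, $\|g\|_\infty$ and $1/\delta_*$ are bounded by a fixed power of $n$. For every $\eta>0$, one can find a $\delta_*$-maximizer of $F(x,\cdot)$ for every node $x$ in a total of $O\bigl(mn^\eta(n+(\beta/\delta_*)^{1/s})\bigr)$ operations.*

**Proof.** Let $B$ be the least power of two that is at least $n^{\eta/4}$. Form a tree of intervals by splitting $[0,1]$ repeatedly into $B$ equal parts, or fewer at the last step, until each part contains one node. Its height is at most $H=\lceil4/\eta\rceil$.

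A *$\delta$-oracle* for an interval $Y$ takes a node $x$ and a slope $\xi\in\mathbb R$. It returns a $\delta$-maximizer of $F(x,y)+\xi y$ over the nodes $y\in Y$. Leaves have exact oracles. Given $\delta$-oracles for the children of $Y$, with $\delta\le1$, we construct a $15\delta$-oracle for $Y$ that calls at most one of them.

A *cut* is a common endpoint $z$ of two children of $Y$. It is never a node. A *bridge* over $z$ is a probability measure $\pi$ with mean $z$, supported on two nodes $y_-<z<y_+$ of $Y$. A *$\Delta$-certificate* at $x$ is a bridge $\pi$ and a slope $\xi_*$ such that

$$F(x,y)+\xi_*(y-z)\le\mathbb E_\pi F(x,\cdot)+\Delta\qquad\text{for all nodes }y\in Y.\tag{7}$$

*Step 1: certificates give an oracle.* Suppose that a $15\delta$-certificate at $x$ is available for each cut. If $\xi\ge\xi_*$ and $y<z$, then (7) gives

$$
F(x,y)+\xi(y-z)\le\mathbb E_\pi F(x,\cdot)+15\delta\le\max_\pm\bigl\{F(x,y_\pm)+\xi(y_\pm-z)\bigr\}+15\delta.
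$$

The second inequality holds because $\pi$ has mean $z$. So we may discard all nodes to the left of $z$, provided we keep $y_\pm$ as candidates. If $\xi<\xi_*$, we may likewise discard those to the right.

Any two children are separated by a cut, so at most one child survives. Call its oracle, and return the best among its answer and all the bridge endpoints. This is a $15\delta$-maximizer.

*Step 2: computing one certificate.* Calling all the children and taking the best answer is a slower $\delta$-oracle for $Y$. Put $\Xi=2n(\beta+\|g\|_\infty+1)$. At slope $-\Xi$ this oracle returns the leftmost node of $Y$, and at slope $\Xi$ the rightmost.

By bisection, $O(\log n)$ calls give slopes $\xi_-<\xi_+\le\xi_-+\delta$ whose answers satisfy $y_-<z<y_+$. No monotonicity of the answers is needed for this. Since $|Y|\le1$, both nodes are $2\delta$-maximizers at slope $\xi_-$. Their bridge, together with $\xi_-$, is therefore a $2\delta$-certificate.

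*Step 3: interpolating certificates in $x$.* Let $\ell$ be the affine interpolant of $k$ at the two extreme nodes of $Y$. Then $|k-\ell|\le|Y|^s$ at all nodes of $Y$. Define
$$F^\circ(x,y)=\langle q(x),k(y)-\ell(y)\rangle+g(y),\qquad P_\pi(x)=\mathbb E_\pi F^\circ(x,\cdot).$$
The pair $(\pi,\xi_*)$ satisfies (7) for $F$ if and only if $(\pi,\xi_*+\langle q(x),\ell'\rangle)$ satisfies it for $F^\circ$. We may therefore work with $F^\circ$. Put
$$\Gamma=\beta|Y|^s,\qquad h_0=\min\{1,(\delta/\Gamma)^{1/s}\},$$
so that $\Gamma h_0^s\le\delta$. Each function $F^\circ(\cdot,y)$ and each $P_\pi$ has a derivative whose supremum norm and $(s-1)$-Hölder seminorm are at most $\Gamma$.

We examine dyadic intervals $I$ of queries, starting from $[0,1]$. At the extreme nodes $x_1\le x_2$ of $I$, compute $2\delta$-certificates $(\pi_1,\xi_1)$ and $(\pi_2,\xi_2)$ for $F^\circ$. Accept $I$ if it contains a single node, or if

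$$|I|\le h_0\quad\text{and}\quad P_{\pi_2}(x_2)\le P_{\pi_1}(x_2)+11\delta.\tag{8}$$

Otherwise reject $I$ and examine its two halves.

On an accepted interval, use the bridge $\pi_1$ and the affine function $\xi(x)$ interpolating $\xi_1$ and $\xi_2$. For each $y$, the function
$$x\mapsto F^\circ(x,y)+\xi(x)(y-z)-P_{\pi_1}(x)$$
is at most $13\delta$ at $x_1$ and $x_2$. Between them, it differs from its affine interpolant by at most $2\Gamma h_0^s\le2\delta$. We have thus stored a $15\delta$-certificate for every node.

*Step 4: only $O(1/h_0)$ intervals are examined.* At most $2/h_0$ dyadic intervals are longer than $h_0$. We count the rejected intervals of each length $h\le h_0$.

Extend each $P_\pi$ to $\mathbb R$ by its tangent lines at $0$ and $1$. Let $\widetilde P_\pi$ be its centred moving average over windows of length $h_0$. With $\kappa=\delta/h_0^2$,
$$|\widetilde P_\pi-P_\pi|\le\Gamma h_0^s\le\delta,\qquad |\widetilde P_\pi'|\le\Gamma\le\kappa,\qquad |\widetilde P_\pi''|\le\Gamma h_0^{s-2}\le\kappa.$$
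Let $U=\max_\pi\widetilde P_\pi$, the maximum being over all bridges over $z$. Then $\Phi(x)=U(x)+\kappa x^2/2$ is convex. Since $U$ is $\kappa$-Lipschitz, the positive measure $\mu=\Phi''$ satisfies $\mu([-1,2])\le5\kappa$.

Suppose that $I$ is rejected, and put $G=U-\widetilde P_{\pi_1}\ge0$. Averaging the certificate at $x_1$ over any bridge $\pi$ gives $P_\pi(x_1)\le P_{\pi_1}(x_1)+2\delta$. Hence $G(x_1)\le4\delta$. The failure of (8) gives $G(x_2)>9\delta$. With $x_0=2x_1-x_2$, it follows that
$$G(x_0)-2G(x_1)+G(x_2)>\delta.$$
The function $\Phi-G=\widetilde P_{\pi_1}+\kappa x^2/2$ is convex, so
$$\delta<\Phi(x_0)-2\Phi(x_1)+\Phi(x_2)\le h\,\mu(3I).$$
Here $3I$ is the open interval concentric with $I$ and three times as long.

These intervals lie in $[-1,2]$ and cover each point at most three times. Consequently at most $15\kappa h/\delta=15h/h_0^2$ intervals of length $h$ are rejected. Summing over dyadic $h\le h_0$ gives at most $30/h_0$. Each rejection creates two intervals, so the number examined for this cut is
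$$O(1/h_0)=O\bigl(1+|Y|(\beta/\delta)^{1/s}\bigr).$$

*Step 5: total cost.* Start at the leaves with $\delta=15^{-H}\delta_*$, so that the root has a $\delta_*$-oracle. All tolerances are within a constant factor of $\delta_*$.

A call to a completed oracle looks up at most $B$ certificates at each of at most $H$ levels. It costs $O(mB\log n)$. By Step 2, a new certificate costs $O(mB^2\log^2n)$. One level of the tree has at most $n$ intervals, with total length one and at most $B$ cuts each. By Step 4, it needs $O\bigl(B(n+(\beta/\delta_*)^{1/s})\bigr)$ certificates.

Finally, call the root oracle with $\xi=0$ at every node. Since $B^3\log^2n=O(n^\eta)$, the lemma follows. ∎

**Proof of Theorem 8.** Draw independent variables $g(y)$, $y\in D_N$, with $\mathbb P(g(y)\le t)=\exp(-e^{-t})$. For each fixed $x$, the Gumbel-max identity states that the maximizer of $\langle q(x),k(y)\rangle+g(y)$ has law $p_x(y)\propto e^{\langle q(x),k(y)\rangle}$.

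Apply this identity with the score of one node $y$ lowered by $\delta_*$. It shows that $y$ wins by a margin greater than $\delta_*$ with probability at least $e^{-\delta_*}p_x(y)$. Summing over $y$, with probability at least $1-\delta_*$ the only $\delta_*$-maximizer is the true maximizer. Thus any choice of $\delta_*$-maximizer $\hat y(x)$ satisfies
$$\bigl|\mathbb E\,v(\hat y(x))-\mathsf{att}^N(q,k,v)(x)\bigr|\le2\delta_*.$$

Take $\delta_*=\epsilon/4$. Divide $D_N$ into $n^{d-1}$ lines parallel to the first axis. Apply Lemma 15 to each pair consisting of a query line and a key line, and keep the best answer for each $x$. This gives all the $\hat y(x)$ at $n^{2d-2}$ times the cost in the lemma.

Repeat independently $\lceil C\epsilon^{-2}\log N\rceil$ times and average the values $v(\hat y(x))$. By Hoeffding's inequality for bounded vectors in Hilbert space and a union bound, all the averages are within $\epsilon/2$ of their means with probability at least $1-1/N$. We abort if any sampled $|g(y)|$ exceeds $N$. Only polynomially many variables are drawn, so this has probability $O(1/N)$. ∎

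### B.3 Proof of Theorem 9(a)

Dense evaluation costs $O(m^2N^2)$, so it suffices to achieve the exponent $\max\{1,(2L-1)bd/s\}+\eta$ for large $N$.

Put $A'=A+Lb+2$. Suppose that each attention layer is evaluated, on its computed input, with error at most $N^{-A'}$. By the Lipschitz bound of Appendix A.1 and induction, each computed state differs from the exact discrete state by at most
$$C\beta^LN^{-A'}\le N^{-A-1}\le n^{-s}.$$
Distinct nodes are at least $1/n$ apart, so the computed states also satisfy (3), with a larger constant. The queries and keys in layer $l$ therefore satisfy
$$[q]_s[k]_s\le\beta\,(C\beta^{l-1})^2\le\gamma:=C^2\beta^{2L-1}.$$

Fix $\eta'>0$. Let $J$ be the least nonnegative integer with $\gamma2^{-Js}\le N^{-2\eta'}$. Then $J=O(\log N)$ and $\rho\le N^{-\eta'}$ for large $N$. Theorem 6(b), with $p=2+\lceil A'/\eta'\rceil$, attains the required error. Including the pointwise maps, the cost is
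$$O\Bigl(m^p(\log N)^p\bigl(N+\beta^{(2L-1)d/s}N^{2\eta'd/s}\bigr)\Bigr).$$
Choose $\eta'$ so that $2\eta'd/s<\eta$. ∎

## Appendix C. Proof of the Lower Bound

The orthogonal vectors problem asks whether two lists $\mathbf a_1,\dots,\mathbf a_M$ and $\mathbf b_1,\dots,\mathbf b_M$ in $\{0,1\}^r$ contain a pair with $\langle\mathbf a_i,\mathbf b_j\rangle=0$. We use the following result of Williams (2005), which relies on the sparsification lemma of Impagliazzo et al. (2001).

> Under SETH, for every $\eta>0$, no bounded-error randomized algorithm solves the orthogonal vectors problem with $r=\lceil\log^2M\rceil$ in time $O(M^{2-\eta})$.

We hide an instance in small details of a Hölder function and amplify these details with $L-1$ layers. The last layer detects an orthogonal pair, as in the earlier reductions of Duman Keles et al. (2023) and Gupta et al. (2025).

**Proof of Theorem 9(b).** If $\omega=1$, the output already has $N$ entries. Assume that $\omega>1$ and that an algorithm with time $O(m^CN^{\omega-\eta})$ exists.

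*Step 1: parameters.* Choose $\kappa$ with $\max\{1,\omega-\eta\}<2\kappa<\omega$. By repeating vectors, we may assume that $M=(4h)^{-d}$ with $1/h$ a power of two. Let $n$ be the least power of two for which $N^\kappa\ge h^{-d}$. Then $N=O(M^{1/\kappa})$. Since $\kappa<1$, we have $nh\ge4$ for large $M$. Since $2\kappa<(2L-1)bd/s$,

$$\beta^{2L-1}h^{2s}\ge N^{\eta_0}\qquad\text{for some }\eta_0>0.\tag{9}$$

Let $\beta'\in(\beta/2,\beta]$ be a power of two.

*Step 2: sign vectors.* For bits $e,f$, put $e'=1-2e$ and $f'=1-2f$. Then
$$\bigl\langle(-1,e',1,-e'),\,(1,1,f',f')\bigr\rangle=-4ef.$$
Encode each coordinate of the two lists in this way, and append $(1,1)$ to every vector. Pad the first list with copies of $(1,1)$ and the second with copies of $(1,-1)$. We obtain $\alpha_i,\sigma_j\in\{\pm1\}^{R/2}$, with $R=O(r)$ a power of two, such that

$$\langle\alpha_i,\sigma_j\rangle=2-4\langle\mathbf a_i,\mathbf b_j\rangle.\tag{10}$$

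Put $\zeta_i=(\alpha_i,\sigma_i)\in\{\pm1\}^R$. For large $M$ we have $n\ge8R$.

*Step 3: the input.* Let $\chi(t)$ equal $0$ for $t\le0$, $2t^2$ on $[0,\frac12]$, $1-2(1-t)^2$ on $[\frac12,1]$, and $1$ for $t\ge1$. Put $\psi(z)=\prod_{j=1}^d\chi(4z_j)\chi(4-4z_j)$. This function vanishes outside $[0,1]^d$ and equals one on $[\frac14,\frac34]^d$. The input $u=(w,\varphi,f)$ has three blocks.

- **Data.** Divide $[\frac34,1]^d$ into $M$ cubes $X_i=z_i+[0,h]^d$. Set
$$w(x)=a\sum_i\psi\bigl((x-z_i)/h\bigr)\zeta_i,$$
where $a$ is the largest integer power of two not exceeding $ch^s/\sqrt R$. For small $c$ we have $\|w\|_s\le1/4$. Each cube contains a node at which its bump equals one. Call such a node central.
- **Reference.** Divide $\{x_1\le\frac12\}$ into $2R$ slabs of width $1/(4R)$, labelled by the signed coordinate vectors of $\mathbb R^R$. Put $\tau(x)=\frac14\operatorname{dist}\bigl(x_1,\frac1{4R}\mathbb Z\bigr)$. On each slab, let $\varphi$ be $\tau$ times the label. Elsewhere let $\varphi=0$. For $s\le1$ we have $\|\varphi\|_s\le1/4$. Omit this block if $L=1$.
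- **Flag.** Set $f(x)=c_1\chi(4x_1-2)$ with $c_1=2^{-8}$. Then $\|f\|_s\le1/4$.

Thus $u\in\mathcal B^s$ for $s\le1$, and also for $s\le2$ when $L=1$. Its nodal values are dyadic rationals with $O(\log N)$ bits, and can be computed in time $N(\log N)^{O(1)}$. The lifting is $F_0(u,x)=u$.

*Step 4: amplification.* Each of the first $L-1$ layers adds $\mathsf{att}^N(\beta'w,\varphi,\varphi)$ to $w$ and leaves the other blocks unchanged.

Suppose that $w(x)=\lambda\zeta$, with $\lambda\ge0$ and $\zeta\in\{\pm1\}^R$. All slabs carry the same nodal values of $\tau$. Write $\mathbb E$ for the average over the nodes of one slab. Pairing slabs with opposite labels, and recalling that $\varphi=0$ on the other half of the grid, we obtain

$$
\mathsf{att}^N(\beta'w,\varphi,\varphi)(x)=g(\beta'\lambda)\,\zeta,\qquad
g(\theta)=\frac{\mathbb E[\tau\sinh(\theta\tau)]}{R\,\bigl(1+\mathbb E\cosh(\theta\tau)\bigr)}.
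$$

The function $Rg$ is the derivative of the convex function $\log(1+\mathbb E\cosh(\theta\tau))$. Hence $g$ is increasing, and $g(0)=0$. Since $\mathbb E\tau=1/(64R)$, for $\theta\le1$ we have $g(\theta)\ge\theta\,\mathbb E\tau^2/(3R)\ge c\theta R^{-3}$. Therefore
$$g(\theta)\ge cR^{-3}\min\{1,\theta\}\qquad\text{for all }\theta\ge0.$$

After $L-1$ layers, $w$ still vanishes outside the cubes. On $X_i$ it has the form $\lambda(x)\zeta_i$ with $\lambda\ge0$. At central nodes, induction gives
$$\lambda\ge\lambda_*:=cR^{-3(L-1)}\min\{1,\beta^{L-1}a\}.$$
By (9), for large $M$,

$$\beta\lambda_*^2\ge cR^{-6L}\min\{N^b,N^{\eta_0}\}\ge2\log N.\tag{11}$$

*Step 5: detection.* In the last layer, the query is $\beta'$ times the first half of $w$, the key is the second half of $w$, and the value is $f$. The network returns the output of this attention. It belongs to $\mathcal T_L(m,\beta)$ with $m=2R+1$. When $L=1$, it is the operator $\mathsf A$ alone.

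By (10), the score between $x\in X_i$ and $y\in X_j$ is
$$\beta'\lambda(x)\lambda(y)\bigl(2-4\langle\mathbf a_i,\mathbf b_j\rangle\bigr).$$
All other scores are zero.

If no pair is orthogonal, all scores are nonpositive. The nodes with $y_1<1/2$ then carry at least half the attention mass, and $f$ vanishes there. Every output is at most $c_1/2$.

If $\langle\mathbf a_i,\mathbf b_j\rangle=0$, take a central node $x\in X_i$. By (11), a central node of $X_j$ has unnormalized weight at least $N^2$. The nodes outside the cubes have total weight at most $N$, and $f=c_1$ on the cubes. The output at $x$ is at least $c_1(1-1/N)$.

Accuracy $2^{-11}=c_1/8$ distinguishes the two cases. We have solved the orthogonal vectors problem in time
$$M^{\max\{1,\,\omega-\eta\}/\kappa}(\log M)^{O(1)}.$$
The exponent is less than two, which contradicts SETH. ∎
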